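# A Law of the Iterated Logarithm between Approachability and Excludability with Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full monitoring, a closed convex set $\mathcal C\subseteq\mathbb R^d$ is approachable if every half-space containing it is one-shot approachable, and it is excludable otherwise. With partial monitoring this primal condition no longer implies approachability. Mannor, Perchet and Stoltz repaired it by modifying the payoffs, and showed that orthants need no repair under their upper-right-corner property. We determine what the unmodified condition still guarantees.

First, it characterizes non-excludability. In fact, excludability of an arbitrary set does not depend on the signals: a player who feeds Blackwell's strategy with pure Gaussian noise returns infinitely often near every non-excludable set. Second, the returns obey a law of the iterated logarithm. Under the primal condition, the player can bring $\liminf\sqrt{\log\log n}\;d_{\mathcal C}(\bar r_n)$ almost surely below any number larger than $\rho\sqrt{2(d-1)}$. Here $\rho$ is a radius of the sets of indistinguishable payoffs, which for orthants vanishes exactly under the upper-right-corner property. Third, in the worst case over games, the order $\sqrt{\log\log n}$ is optimal for every $d\ge2$, and the constant $\sqrt{2(d-1)}$ cannot be lowered below $\sqrt{2(d-2)}$.

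## 1. Introduction

Blackwell (1956) proved a dichotomy for repeated games with vector payoffs. A closed convex target is either approachable by the player or excludable by Nature. The first case occurs exactly under the *primal condition*: each half-space containing the target can be secured in the one-shot game.

The dichotomy fails when the player only receives signals. Perchet (2011) found a convex set that satisfies the primal condition and is neither approachable nor excludable. Mannor, Perchet and Stoltz (2013) then showed how to change the condition so that it characterizes approachability again. For orthants they replace each payoff by the upper-right corner of the set of payoffs that cannot be told apart from it. No change is needed when these corners are themselves feasible, which is their *upper-right-corner property*. For other convex sets they work in a lifted space.

We keep the condition and ask for the right conclusion. Suppose that the original half-spaces are one-shot approachable but the corners are not feasible. Can Nature keep the average payoff away from the target? If not, how close does it come, and how does this depend on the size of the failure?

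Nature cannot keep it away, even from a player who observes nothing. The player can force the distance down to the order $1/\sqrt{\log\log n}$ infinitely often, with a constant proportional to a *corner radius* $\rho$ of the game. The best universal factor $c_d$ in front of $\rho$ satisfies
$$
\max\Bigl\{\tfrac15,\ \sqrt{2(d-2)}\Bigr\}\ \le\ c_d\ \le\ \sqrt{2(d-1)}\qquad (d\ge 2).
\tag{1}
$$

**Outline.** Section 2 sets up the model, and Section 3 discusses earlier work. In Section 4 we introduce the noise strategy and characterize the excludable sets. Section 5 contains the main probabilistic lemma and the law of the iterated logarithm for that strategy. In Section 6 the player also uses his signals, which brings in the corner radius. Section 7 proves the lower bound. Some standard tools are collected in the appendix.

## 2. Model and preliminaries

### Model and notation

The player and Nature have finite action sets $\mathcal I$ and $\mathcal J$. The payoff function $r:\mathcal I\times\mathcal J\to\mathbb R^d$ is extended bilinearly. Norms of vectors are Euclidean, and $B(o,a)$ is the closed ball with center $o$ and radius $a$. We write $M=\max_{i,j}\|r(i,j)\|$, and $\mathcal R$ for the convex hull of the payoffs.

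At stage $n$, actions $i_n$ and $j_n$ are chosen simultaneously. The player sees only his action and a signal $s_n$, drawn from a distribution $H(i_n,j_n)$ on a finite set. Nature sees both actions and the signal. We write $H=\mathrm{Full}$ when $s_n=j_n$, and $H=\mathrm{Dark}$ when there is a single signal. Both sides may use private random variables; by Kuhn's theorem such strategies are equivalent to behavioral ones.

Let $\bar r_n$ be the average of the payoffs $r_t=r(i_t,j_t)$ over $t\le n$. Let $d_{\mathcal C}$ be the distance to a nonempty set $\mathcal C$, and put
$$\ell_n=\log\log\max\{n,16\}.$$

The *flag* of $y\in\Delta(\mathcal J)$ is $\mathbf H(y)=(H(i,y))_{i\in\mathcal I}$, and $\mathcal F$ is the polytope of all flags. The payoffs compatible with $x\in\Delta(\mathcal I)$ and $h\in\mathcal F$ form the compact convex set
$$
\overline m(x,h)=\{r(x,y):\ \mathbf H(y)=h\}.
$$
The map $\overline m$ is Lipschitz for the Hausdorff distance. This follows from the error bound of Hoffman (1952); see also the proof of Lemma 1 in Mannor et al. (2013).

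For $q\in\mathbb R^d$, set
$$
v(q)=\min_{x\in\Delta(\mathcal I)}\ \max_{y\in\Delta(\mathcal J)}\ \langle q,r(x,y)\rangle ,
$$
and let $x^\star(q)$ be the lexicographically smallest minimizer. The function $v$ is positively homogeneous and $M$-Lipschitz. The map $x^\star$, and all other selections made below, are Borel by Lemma 3(a) in the appendix.

### Approachability, excludability and recurrence

A set $\mathcal C$ is $(r,H)$-*approachable* if, for each $\varepsilon>0$, there are a strategy of the player and an integer $N$ such that
$$\mathbb P\{\exists n\ge N:\ d_{\mathcal C}(\bar r_n)\ge\varepsilon\}\le\varepsilon$$
against every strategy of Nature. It is $(r,H)$-*excludable* if Nature can approach, in the same sense, the complement of the $\delta$-neighborhood of $\mathcal C$ for some $\delta>0$.

The half-space $\{\omega:\langle q,\omega\rangle\le b\}$ is *one-shot approachable* if $v(q)\le b$. A closed convex set satisfies the *primal condition* if all half-spaces containing it are one-shot approachable.

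A nonempty compact set $E$ is a *B-set for the player* if every $z\in\mathbb R^d$ has a nearest point $p\in E$ such that
$$
v(z-p)\le\langle z-p,\,p\rangle .
\tag{2}
$$
It is a *B-set for Nature* if every $z$ has a nearest point $p\in E$ such that
$$
v(p-z)\ge\langle p-z,\,p\rangle .
\tag{3}
$$

We use three classical facts, for which Perchet (2014, Section 1) is a convenient reference.

- A side that observes the payoffs can approach each of its B-sets (Blackwell, 1956).
- A closed $(r,\mathrm{Full})$-approachable set contains a B-set for the player, which can be taken inside $\mathcal R$ (Hou, 1971; Spinat, 2002).
- A closed convex set that satisfies the primal condition is $(r,\mathrm{Full})$-approachable, and so is its intersection with $\mathcal R$. One that does not is $(r,\mathrm{Full})$-excludable (Blackwell, 1956).

The quantity that we study is the following.

**Definition 1.** The *recurrence constant* $\Lambda(r,H,\mathcal C)\in[0,\infty]$ is the infimum of the numbers $\lambda$ for which the player has a strategy such that, against every strategy of Nature,
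$$
\liminf_{n\to\infty}\ \sqrt{\ell_n}\ d_{\mathcal C}(\bar r_n)\le\lambda\qquad\text{almost surely.}
$$

## 3. Related literature and the contribution of this paper

### Known results

**Concerning approachability.** Perchet (2011) gave a dual characterization of the approachable convex sets under partial monitoring, and Mannor et al. (2013) gave a primal one. Proposition 2 of the latter paper, which builds on Kohlberg (1975), says that the unmodified primal condition suffices for orthants under the upper-right-corner property. Rates for polytopes were obtained by Mannor et al. (2014), and the optimal ones by Kwon and Perchet (2017). These rates concern approachable sets only.

**Concerning excludability.** For half-spaces, excludability does not depend on the signals (Perchet, 2011, Proposition 1.9; Mannor et al., 2013, Corollary 1).

The closest work to ours is Section 3.2 of Perchet (2011), which treats one $2\times2$ game in the dark with $d=1$. There, alternating two actions on ever longer blocks makes the average payoff return near $0$ infinitely often. A random guess of the past payoffs also succeeds with positive probability at a fixed horizon. The idea of guessing thus comes from that example.

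Under full monitoring, Telgarsky (2011) showed that a set which one side cannot approach can be left infinitely often by the other side. His strategy follows the current average payoff. Lehrer and Solan (2006) studied excludability against players with bounded memory.

### What is new, and where the tools come from

To our knowledge, excludability under partial monitoring had not been characterized beyond half-spaces, and no general rate was known for sets that are neither approachable nor excludable. Corollary 1 gives the characterization for all sets. Theorems 2–4 give the rate, with an asymptotically sharp worst-case constant.

Several ingredients are borrowed. The local geometric step in Theorem 1 is that of Hou and Spinat. Perturbing cumulative payoffs goes back to Hannan (1957). The use of support points in Theorem 2 follows the online-optimization view of approachability (Abernethy et al., 2011; Shimkin, 2016). That a Gaussian walk imitates a path at a cost given by its energy is the principle behind Strassen (1964); here the path reacts to the walk. The form of the result recalls the law of Chung (1948). The lower bound is a volume-growth argument, as in the data-rate theorems of control theory (Nair and Evans, 2004).

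## 4. Excludability does not depend on the signals

**Definition 2.** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors of $\mathbb R^d$, and let $S_n=\xi_1+\dots+\xi_n$, with $S_0=0$. The *noise strategy* draws $i_n$ from $x_n=x^\star(S_{n-1})$.

This strategy uses neither the signals nor the target. To analyze it we put $r'_n=r(x_n,j_n)$. The vectors $r_n-r'_n$ are bounded martingale differences, so the Hoeffding–Azuma inequality gives
$$
\|\bar r_n-\bar r'_n\|=O\bigl(\sqrt{\log n/n}\bigr)\qquad\text{almost surely.}
\tag{4}
$$

**Theorem 1.** *If the player uses the noise strategy, then against every strategy of Nature, the set of limit points of $(\bar r_n)$ almost surely contains a B-set for Nature.*

*Proof.* For $A\in\mathbb N$, let $E_A$ be the set of limit points of $\bar r'_n$ along the stages where $\|S_n\|\le A\sqrt n$. Let $E$ be the closure of $\bigcup_A E_A$. By (4), $E$ is a compact subset of $\mathcal R$ consisting of limit points of $(\bar r_n)$.

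The probability that $\|S_n\|\le\sqrt n$ is a positive constant. By the Hewitt–Savage law, this event almost surely occurs infinitely often, so $E$ is almost surely nonempty.

Take an open ball $U$ with rational center and radius, an integer $A$, a vector $q'\in\mathbb Q^d$ and a rational $\delta\in(0,1)$. Define
$$
F_n=\bigl\{\bar r'_n\in U,\ \|S_n\|\le A\sqrt n\bigr\},
$$
$$
F'_n=\bigl\{\|S_t/\sqrt n-q'\|\le\delta\ \text{ for all integers } t\in[(1+\delta)n,\,2n]\bigr\}.
$$
Given the past at stage $n$, the process $(S_t/\sqrt n)_{t\ge n}$ is a Brownian motion started at $S_n/\sqrt n$ and observed at the times $t/n-1$. A Brownian motion started in $B(0,A)$ stays in $B(q',\delta)$ throughout $[\delta,1]$ with probability bounded below, uniformly in the starting point. Lemma 3(c) therefore shows that, almost surely,
$$
F_n\ \text{infinitely often}\quad\Longrightarrow\quad F_n\cap F'_n\ \text{infinitely often.}
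\tag{5}
$$
Fix an outcome for which $E\neq\emptyset$ and (5) holds for each of the countably many choices of $(U,A,q',\delta)$.

Let $z\in\mathbb R^d$, let $p$ be a nearest point to $z$ in $E$, and put $q=p-z$. Suppose that (3) fails, so that $v(q)=\langle q,p\rangle-\eta$ with $\eta>0$. Choose $\alpha\in(0,1/2)$ with $4M^2\alpha\le\eta$. For a small rational $\delta<\alpha$, choose $q'$ within $\delta$ of $q$, and choose $U$ with $p\in U\subseteq B(p,\delta)$. Since $U$ meets some $E_A$, the event $F_n\cap F'_n$ occurs for infinitely many $n$.

Take a large such $n$ and let $n'=\lfloor n/(1-\alpha)\rfloor$, which lies in $[(1+\delta)n,2n]$. For $t$ in this interval, $x^\star(S_t)$ is optimal for a vector within $2\delta$ of $q$. Hence
$$\langle q,r'_{t+1}\rangle\le v(q)+4M\delta .$$
Let $w$ be the average of $r'_t$ over $n<t\le n'$. With constants depending only on $M$, $q$ and $\alpha$, we obtain
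$$
\langle q,w-p\rangle\le-\eta+O(\delta),\qquad \bar r'_{n'}=p+\alpha(w-p)+O(\delta).
$$
Consequently, if $\delta$ was chosen small enough,
$$
\|\bar r'_{n'}-z\|^2\le\|q\|^2-2\alpha\eta+4M^2\alpha^2+O(\delta)\le\|q\|^2-\alpha\eta/2 .
$$
Moreover $\|S_{n'}\|\le(\|q\|+2)\sqrt{n'}$. Any limit point of these $\bar r'_{n'}$ thus belongs to $E$ and is strictly closer to $z$ than $p$ is. This contradiction proves (3). ∎

**Corollary 1.** *For every nonempty set $\mathcal C\subseteq\mathbb R^d$ and every signaling structure $H$, the following are equivalent:*

1. *$\mathcal C$ is not $(r,H)$-excludable;*
2. *the closure of $\mathcal C$ meets every B-set for Nature;*
3. *the noise strategy ensures $\liminf d_{\mathcal C}(\bar r_n)=0$ almost surely, against every strategy of Nature.*

*In particular, excludability does not depend on $H$. For a closed convex set, these properties are equivalent to the primal condition.*

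*Proof.* A B-set for Nature that misses the closure of $\mathcal C$ is at positive distance from $\mathcal C$, and Nature excludes $\mathcal C$ by approaching it. So 1 implies 2. Theorem 1 shows that 2 implies 3. Finally, 3 implies 1 by the definition of excludability.

Property 2 does not involve $H$, so the last assertion follows from the case $H=\mathrm{Full}$. ∎

**Remark 1.** Let $f$ be continuous, and let the player minimize $\liminf f(\bar r_n)$. By Theorem 1 and Blackwell's theorem, this game has the value $\sup_E\min_E f$, where $E$ ranges over the B-sets for Nature. The noise strategy is optimal for all $f$ and all $H$ at once.

## 5. A law of the iterated logarithm for the noise strategy

We now measure how close the returns are.

**Theorem 2.** *Let $\mathcal C$ be a closed convex set satisfying the primal condition, and let*
$$D=\max\{\|\omega-p\|:\ \omega\in\mathcal R,\ p\in\mathcal C\cap\mathcal R\}\le 2M .$$
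*Against every strategy of Nature, the noise strategy ensures*
$$
\liminf_{n\to\infty}\ \sqrt{\ell_n}\ d_{\mathcal C}(\bar r_n)\le D\sqrt{2(d-1)}\qquad\text{almost surely.}
$$

The proof rests on a lemma that will also serve in Section 6. In it, $\mu_k$ stands for payoff information that the player lacks. The lemma bounds from below the probability that the noise supplies this information by accident.

**Lemma 1.** *For every $\eta>0$ there are $c,\gamma>0$ and $K_0$, depending only on $\eta$ and $d$, with the following property.*

*Let $K\ge K_0$ and $L>0$, and let $(\mathcal G_k)_{0\le k\le K}$ be a filtration. Let $(q_k)_{0\le k\le K}$ and $(\xi_k)_{1\le k\le K}$ be adapted sequences in $\mathbb R^d$, where $\xi_k$ is standard Gaussian and independent of $\mathcal G_{k-1}$. Let $g_k$ and $\mu_k$ be $\mathcal G_{k-1}$-measurable vectors. Assume that $\|q_0\|\le\eta\sqrt K$ and that, for $1\le k\le K$,*
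$$
\|q_k\|\le\|q_{k-1}+g_k+\xi_k-\mu_k\|,\qquad \langle q_{k-1},g_k\rangle\le0,
\tag{6}
$$
$$
\|g_k\|\le\gamma,\qquad \|\mu_k\|^2\le 2L/K .
\tag{7}
$$
*Put $W_k=\sum_{l\le k}(\xi_l-\mu_l)$. Then the event*
$$
F=\Bigl\{\max\{\|q_K\|,\|W_K\|\}\le\bigl(\sqrt{d-1}+5\eta\bigr)\sqrt K\Bigr\}
$$
*has probability at least $c\exp(-(1+\eta)L)$.*

*Proof.* *Step 1: change of measure.* Let $\mathbb P^*$ have density
$$
\Theta=\exp\sum_{k=1}^K\Bigl(\langle\mu_k,\xi_k\rangle-\tfrac12\|\mu_k\|^2\Bigr)
$$
with respect to $\mathbb P$. Under $\mathbb P^*$, the vector $\zeta_k=\xi_k-\mu_k$ is standard Gaussian and independent of $\mathcal G_{k-1}$.

By (7), $\mathbb E[\Theta^{1+\eta}]\le\exp(\eta(1+\eta)L)$. Hölder's inequality gives $\mathbb P^*(F)\le\mathbb P(F)^{\eta/(1+\eta)}\exp(\eta L)$, that is,
$$
\mathbb P(F)\ge\mathbb P^*(F)^{1+1/\eta}\exp(-(1+\eta)L).
$$
It remains to bound $\mathbb P^*(F)$ below by a positive constant.

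*Step 2: confining the radial noise.* Choose $\mathcal G_{k-1}$-measurable unit vectors $u_k,u'_k$ with $q_{k-1}=\|q_{k-1}\|u_k$ and $W_{k-1}=\|W_{k-1}\|u'_k$. Put
$$
\beta_k=\sum_{l\le k}\langle u_l,\zeta_l\rangle,\qquad
\beta'_k=\sum_{l\le k}\langle u'_l,\zeta_l\rangle,\qquad b=\eta\sqrt K .
$$
The vectors $u_k+u'_k$ and $u_k-u'_k$ are orthogonal. So, under $\mathbb P^*$ and given $\mathcal G_{k-1}$, the $k$-th increments of $\beta+\beta'$ and $\beta-\beta'$ are independent centered Gaussian variables whose variances add up to $4$.

Let $\varphi(x)=\cos(\pi x/(2b))\,\mathbf 1\{|x|<b\}$ and
$$
X_k=\varphi(\beta_k+\beta'_k)\,\varphi(\beta_k-\beta'_k)\ \mathbf 1\{|\beta_l\pm\beta'_l|<b\text{ for both signs and all }l\le k\}.
$$
Lemma 3(d) yields $\mathbb E^*[X_k\mid\mathcal G_{k-1}]\ge\exp(-\pi^2/(2b^2))\,X_{k-1}$. Since $X_0=1$ and $X_K\le1$, the event
$$
|\beta_k|\le b\quad\text{and}\quad|\beta'_k|\le b\qquad\text{for all }k\le K
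\tag{8}
$$
has $\mathbb P^*$-probability at least $c_0=\exp(-\pi^2/(2\eta^2))$.

*Step 3: the tangential noise.* Put
$$w_k=\|\zeta_k\|^2-\langle u_k,\zeta_k\rangle^2+2\gamma\|\zeta_k\|+\gamma^2\ \ge 0,$$
and define $w'_k$ in the same way with $u'_k$. Expanding (6) gives
$$
\|q_k\|^2\le\bigl(\|q_{k-1}\|+\beta_k-\beta_{k-1}\bigr)^2+w_k .
\tag{9}
$$
The same inequality holds with $(W,\beta',w')$ in place of $(q,\beta,w)$.

By rotational invariance, each of the sequences $(w_k)$ and $(w'_k)$ is i.i.d. under $\mathbb P^*$. Their common law depends only on $d$ and $\gamma$, and its mean is at most $d-1+2\gamma\sqrt d+\gamma^2$. Fix $\gamma$ so that this is smaller than $d-1+\eta^2$. By the law of large numbers, for $K\ge K_0$ the inequalities
$$
\sum_k w_k\le(d-1+\eta^2)K,\qquad\sum_k w'_k\le(d-1+\eta^2)K
\tag{10}
$$
both hold with $\mathbb P^*$-probability at least $1-c_0/2$.

*Step 4: conclusion.* Assume (8) and (10), and let $V_k=(4b^2+\sum_{l\le k}w_l)^{1/2}$. We show by induction that $\|q_k\|\le V_k+\beta_k+b$. This is true for $k=0$. If it is true for $k-1$, then
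$$
-2b\le\|q_{k-1}\|+\beta_k-\beta_{k-1}\le V_{k-1}+\beta_k+b .
$$
As $V_{k-1}\ge2b$ and $\beta_k+b\ge0$, inequality (9) gives
$$
\|q_k\|^2\le(V_{k-1}+\beta_k+b)^2+w_k\le(V_k+\beta_k+b)^2 .
$$
Hence $\|q_K\|\le V_K+2b\le(\sqrt{d-1}+5\eta)\sqrt K$. The same argument applies to $W_K$. Therefore $\mathbb P^*(F)\ge c_0/2$. ∎

*Proof of Theorem 2.* We may assume $D>0$. Let $p(q)$ be a maximizer of $\langle q,\cdot\rangle$ on $\mathcal C\cap\mathcal R$. This set satisfies the primal condition, so for all $q$ and $y$,
$$
\langle q,\ r(x^\star(q),y)-p(q)\rangle\le0 .
\tag{11}
$$

Fix $\eta>0$, and call *epoch $m$* the set of stages $t$ with $(m-1)!<t\le m!$. In this epoch, put
$$
K=m!-(m-1)!,\qquad L=\frac{\log m}{1+\eta},\qquad\theta=\frac{\sqrt{2L/K}}{D}.
$$
For $t=(m-1)!+k$, put
$$
q_k=S_t,\qquad g_k=\mu_k=\theta\bigl(r'_t-p(S_{t-1})\bigr).
$$
The $k$-th Gaussian vector of Lemma 1 is $\xi_t$. The $\sigma$-field $\mathcal G_{k-1}$ is generated by $\xi_1,\dots,\xi_{t-1}$ and the play up to and including stage $t$.

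The first part of (6) is an equality, and the second is (11). Condition (7) holds for large $m$. Since $K=(m-1)\cdot(m-1)!$, Gaussian tail bounds and the Borel–Cantelli lemma show that, almost surely, $\|q_0\|\le\eta\sqrt K$ for all large $m$.

For these $m$, Lemma 1 shows that the event $F$ of epoch $m$ has conditional probability at least $c/m$ given the earlier epochs. By Lemma 3(b), it almost surely occurs for infinitely many $m$. When it occurs,
$$
\Bigl\|\sum_k\mu_k\Bigr\|=\|q_K-q_0-W_K\|\le\bigl(2\sqrt{d-1}+11\eta\bigr)\sqrt K .
$$
Divide by $\theta K$ and use the convexity of $\mathcal C$. The average of $r'_t$ over the epoch is then within
$$\frac{D\,(2\sqrt{d-1}+11\eta)}{\sqrt{2L}}$$
of $\mathcal C$. The earlier epochs and (4) add $O(1/m)$ to $d_{\mathcal C}(\bar r_{m!})$. Since $\ell_{m!}\sim\log m$, we get almost surely
$$
\liminf_{n\to\infty}\sqrt{\ell_n}\ d_{\mathcal C}(\bar r_n)\le D\bigl(2\sqrt{d-1}+11\eta\bigr)\sqrt{(1+\eta)/2}.
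$$
The strategy does not depend on $\eta$, so we may let $\eta$ tend to $0$ along a sequence. ∎

**Remark 2.** Take for $r$ the vector of instantaneous regrets in a finite game, and for $\mathcal C$ the negative orthant. A player with no feedback then has cumulative regret $O(n/\sqrt{\log\log n})$ at infinitely many stages, almost surely, against any adaptive opponent. This includes the partial-monitoring games whose minimax regret is linear at every horizon. We do not claim that the rate is optimal in this special case.

## 6. Using the signals: the corner radius

The noise only has to supply what the signals leave out. Moreover, a compatible payoff may be ignored when another compatible payoff is worse for the target. The next definition takes both facts into account.

For a closed set $\mathcal C$, let
$$\operatorname{rec}\mathcal C=\{u:\ \mathcal C+tu\subseteq\mathcal C\text{ for all }t\ge0\}.$$
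This is a closed convex cone, whether or not $\mathcal C$ is convex.

**Definition 3.** The *corner radius* $\rho=\rho(r,H,\mathcal C)$ is the infimum of the $a\ge0$ such that every $(x,h)\in\Delta(\mathcal I)\times\mathcal F$ admits a center $o\in\mathbb R^d$ with
$$
\overline m(x,h)\subseteq\bigl(\overline m(x,h)\cap B(o,a)\bigr)+\operatorname{rec}\mathcal C .
\tag{12}
$$

Taking $o=0$ shows that $\rho\le M$. For an orthant, $\operatorname{rec}\mathcal C=\mathbb R^d_-$, and (12) says that $B(o,a)$ contains the Pareto-maximal points of $\overline m(x,h)$. So in that case $\rho=0$ if and only if each $\overline m(x,h)$ contains its coordinatewise supremum. This is the upper-right-corner property.

**Theorem 3.** *For every game $(r,H)$ and every closed $(r,\mathrm{Full})$-approachable set $\mathcal C\subseteq\mathbb R^d$, convex or not,*
$$
\Lambda(r,H,\mathcal C)\le\rho(r,H,\mathcal C)\,\sqrt{2(d-1)} .
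$$
*In particular, this holds for every closed convex set satisfying the primal condition.*

*Proof.* Fix $a>\rho$ and $\eta>0$. Since $\overline m$ is continuous, the triples $(x,h,o)$ satisfying (12) form a closed set, and we can select a Borel center $o(x,h)$. Let $E\subseteq\mathcal C\cap\mathcal R$ be a B-set for the player, and let $p(z)\in E$ be a nearest point to $z$ satisfying (2).

*The strategy.* Cut epoch $m$ into $K=m-1$ blocks of length $(m-1)!$, and put
$$
L=\frac{\log m}{1+\eta},\qquad\theta=\frac{\sqrt{2L/K}}{a}.
$$
Start the epoch with $Y_0=q_0=0$ and any $p_0\in E$. In block $k$ the player proceeds as follows.

1. He sets $x_k=x^\star(q_{k-1})$. He draws his actions independently from the mixture $\tilde x_k$ of $x_k$ and the uniform distribution, with weights $1-1/m$ and $1/m$.
2. For each action $i$ and signal $s$, he averages $\mathbf 1\{i_t=i,\ s_t=s\}/\tilde x_k(i)$ over the block. He projects the resulting vector onto $\mathcal F$, obtaining $h_k$, and sets $o_k=o(x_k,h_k)$.
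3. He draws a fresh standard Gaussian vector $\xi_k$ and sets
$$
Y_k=Y_{k-1}+o_k+\xi_k/\theta,\qquad p_k=p(Y_k/k),\qquad q_k=\theta\,(Y_k-kp_k).
$$

*The estimation error.* Let $y_k$ be the empirical distribution of Nature's actions in block $k$, and let $\hat r_k$ be the average payoff in that block. Given the past and $j_t$, the terms averaged in item 2 have mean $\mathbf H(j_t)$, and they are bounded by $m|\mathcal I|$.

The blocks have length $(m-1)!$. The Hoeffding–Azuma inequality and the Borel–Cantelli lemma therefore show that, almost surely, for all large $m$ and all $k$,
$$
\|h_k-\mathbf H(y_k)\|\le 1/m,\qquad\|\hat r_k-r(x_k,y_k)\|\le(2M+1)/m .
$$
Let $z_k$ be the projection of $\hat r_k$ onto $\overline m(x_k,h_k)$. As $\overline m$ is Lipschitz,
$$
\max_k\|\hat r_k-z_k\|=O(1/m)\qquad\text{almost surely.}
\tag{13}
$$
By (12), we can select $z'_k\in\overline m(x_k,h_k)\cap B(o_k,a)$ with $z_k-z'_k\in\operatorname{rec}\mathcal C$. The points $z_k$ and $z'_k$ serve only in the analysis. They are defined even when the estimates are poor, and they are determined before $\xi_k$ is drawn.

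*Application of Lemma 1.* Put
$$
g_k=\theta(z'_k-p_{k-1}),\qquad\mu_k=\theta(z'_k-o_k).
$$
Let $\mathcal G_{k-1}$ be generated by everything that precedes the draw of $\xi_k$. Since $p_k$ is a nearest point to $Y_k/k$ in $E$,
$$
\|q_k\|\le\theta\|Y_k-kp_{k-1}\|=\|q_{k-1}+g_k+\xi_k-\mu_k\| .
$$
Since $z'_k=r(x_k,y)$ for some $y$, inequality (2) and the homogeneity of $v$ give
$$
\langle q_{k-1},z'_k\rangle\le v(q_{k-1})\le\langle q_{k-1},p_{k-1}\rangle .
$$
This proves (6). Also $\|\mu_k\|\le\theta a$ and $\|g_k\|\le2M\theta$, and $\theta\to0$ as $m\to\infty$. So (7) holds for large $m$.

As in the proof of Theorem 2, the event $F$ almost surely occurs in infinitely many epochs. We have $W_K=\theta(Y_K-\sum_k z'_k)$, so on $F$,
$$
\Bigl\|\frac1K\sum_kz'_k-p_K\Bigr\|=\frac{\|q_K-W_K\|}{\theta K}\le\frac{a\,(2\sqrt{d-1}+10\eta)}{\sqrt{2L}} .
$$
The point $p_K+\frac1K\sum_k(z_k-z'_k)$ belongs to $\mathcal C$. Hence the same bound holds for the distance from $\frac1K\sum_kz_k$ to $\mathcal C$. The earlier epochs and (13) add $O(1/m)$. Therefore
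$$
\Lambda(r,H,\mathcal C)\le a\bigl(2\sqrt{d-1}+10\eta\bigr)\sqrt{(1+\eta)/2}.
$$
Let $a\downarrow\rho$ and $\eta\downarrow0$. ∎

## 7. Optimality of the rate and of the constant

Put $\lambda_2=1/5$, and $\lambda_d=\sqrt{2(d-2)}$ for $d\ge3$.

**Theorem 4.** *Let $d\ge2$ and $0<\lambda<\lambda_d$. There is a finite game with payoffs in the unit ball of $\mathbb R^d$ such that:*

1. *the set $\{0\}$ satisfies the primal condition;*
2. *in the dark, Nature has a strategy which ensures, against every strategy of the player,*
$$
\liminf_{n\to\infty}\ \sqrt{\ell_n}\ \|\bar r_n\|\ge\lambda\qquad\text{almost surely.}
$$

In this game $\rho\le1$. So Theorems 3 and 4 prove (1), where $c_d$ is the smallest constant that can replace $\sqrt{2(d-1)}$ in Theorem 3. Also $D\le1$, so the noise strategy is nearly optimal in these games when $d$ is large and $\lambda$ is close to $\lambda_d$.

The game will let the player name a direction, and let Nature answer with a vector orthogonal to it. We first study this situation on its own.

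### An auxiliary process

Let $(u_t)_{t\ge1}$ be a deterministic sequence of nonzero vectors, and let $\Pi_t$ be the orthogonal projection onto $u_t^\perp$. Set $a_t=1$ if $d\ge3$, and $a_t=t/(5\ell_t)$ if $d=2$. Define
$$
G_t(z)=\frac{\Pi_tz}{\max\{\|\Pi_tz\|,\ a_t\}} .
$$
This vector is orthogonal to $u_t$ and has norm at most $1$.

Let $N_t$ be independent random vectors, uniform on $B(0,t/\ell_t)$ when $t$ is a power of two and equal to $0$ otherwise. Put $Z_0=0$ and
$$
Z_t=Z_{t-1}+G_t(Z_{t-1})+N_t .
$$
If $u_t$ is badly aligned with $Z_{t-1}$, the norm of $Z$ grows. If it is well aligned, nearby values of $Z_{t-1}$ are pulled apart, so continued alignment is unlikely. The next lemma balances the two effects.

**Lemma 2.** *For $0<\lambda<\lambda_d$, there are $\kappa>1$ and $n_0$, independent of $(u_t)$, such that for $n\ge n_0$,*
$$
\mathbb P\Bigl\{\Bigl\|\sum_{t\le n}G_t(Z_{t-1})\Bigr\|\le\frac{\lambda n}{\sqrt{\ell_n}}\Bigr\}\le(\log n)^{-\kappa}.
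$$

*Proof.* Denote the event by $F$. All $o(1)$ terms below are deterministic and independent of $(u_t)$.

Let $e_t=\max\{\|\Pi_tZ_{t-1}\|,a_t\}$. Call stage $t$ *far* if $e_t>a_t$, and *near* otherwise. The map $T_t(z)=z+G_t(z)$ fixes the component along $u_t$ and acts radially on $u_t^\perp$ by $s\mapsto s+\min\{s/a_t,1\}$. It is thus a bi-Lipschitz bijection of $\mathbb R^d$, smooth outside a cylinder. Outside that cylinder, its Jacobian determinant at $Z_{t-1}$ equals
$$
(1+1/e_t)^{d-2}\ \text{ at a far stage},\qquad(1+1/a_t)^{d-1}\ \text{ at a near stage}.
\tag{14}
$$

*Growth of the norm.* Let $b_t=\sum_{s\le t}\|N_s\|$, so that $b_n=O(n/\ell_n)$. We always have
$$\|T_t(Z_{t-1})\|\ge\|Z_{t-1}\|\qquad\text{and}\qquad\|Z_t\|+b_t\ge\|T_t(Z_{t-1})\|+b_{t-1}.$$
At a far stage, $\|T_t(Z_{t-1})\|^2\ge\|Z_{t-1}\|^2+2e_t$. Hence $(\|Z_t\|+b_t)^2$ is nondecreasing, and it increases by at least $2e_t$ at each far stage.

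On $F$ we have $\|Z_n\|+b_n\le(\lambda+o(1))\,n/\sqrt{\ell_n}$, and therefore
$$
\sum_{t\le n,\ t\text{ far}}e_t\le\bigl(\lambda^2+o(1)\bigr)\frac{n^2}{2\ell_n}.
\tag{15}
$$

*Growth of the volume.* Let $t_0$ be the largest power of two not exceeding $n/\ell_n$, and condition on all $N_t$ with $t\ne t_0$. Then $Z_{t_0}$ is uniform on a ball of radius at least $n/(2\ell_n^2)$. Moreover $Z_n=\Psi(Z_{t_0})$ for a fixed bi-Lipschitz bijection $\Psi$. Almost everywhere, its Jacobian determinant $J_\Psi$ is the product of the factors (14) over $t_0<t\le n$. We bound it below on $F$.

Suppose that $d\ge3$. Each factor is at least $(1+1/e_t)^{d-2}$, and the near stages contribute at most $n$ to $\sum e_t$. By (15) and the convexity of $s\mapsto\log(1+1/s)$,
$$
\log J_\Psi\ \ge\ (d-2)(n-t_0)\log\Bigl(1+\frac{n-t_0}{\sum_{t_0<t\le n}e_t}\Bigr)\ \ge\ \Bigl(\frac{2(d-2)}{\lambda^2}-o(1)\Bigr)\ell_n .
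$$

Suppose that $d=2$. A far stage in $(n/2,n]$ has $e_t\ge n/(10\ell_n)$. By (15), there are at most $(5\lambda^2+o(1))n\le n/4$ such stages. So at least $n/4$ stages of $(n/2,n]$ are near, and each of them has $a_t\le(1+o(1))\,n/(5\ell_n)$. Thus
$$\log J_\Psi\ge(5/4-o(1))\,\ell_n .$$

In both cases there is $\kappa'>1$ such that $J_\Psi\ge(\log n)^{\kappa'}$ almost everywhere on $F$, for large $n$. On $F$ we also have $Z_n\in B(0,n)$. By the change-of-variables formula, the values of $Z_{t_0}$ that lead to $F$ have volume at most $(\log n)^{-\kappa'}\operatorname{vol}B(0,n)$. Hence
$$
\mathbb P(F)\le(2\ell_n^2)^d(\log n)^{-\kappa'},
$$
and any $\kappa\in(1,\kappa')$ will do. ∎

### Proof of Theorem 4

Choose $\lambda'$, $\lambda''$ and $\delta\in(0,1)$ such that
$$\lambda<\lambda'<(1-\delta)^2\lambda''\qquad\text{and}\qquad\lambda''<\lambda_d .$$

*The game.* Take a polytope $P$ with $B(0,1-\delta)\subseteq P\subseteq B(0,1)$. Take a finite set $\mathcal A$ of skew-symmetric $d\times d$ matrices of operator norm at most $1$, whose convex hull contains all skew-symmetric matrices of norm at most $1-\delta$.

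An action of the player is a pair $(f,w)$, where $f$ is a facet of $P$ and $w$ is a vertex of $f$. An action of Nature is a family $(A_f)$ of elements of $\mathcal A$, one for each facet. The payoff is $A_fw$, which has norm at most $1$.

Each $q\ne0$ has a positive multiple $u$ in some facet $f$. Let the player mix the vertices of $f$ with barycenter $u$. Then $\langle q,A_fu\rangle=0$ whatever Nature does. So $v\le0$, and $\{0\}$ satisfies the primal condition.

*A reply to a given strategy.* Fix a behavioral strategy $\sigma$ of the player in the dark. His mixed action at stage $t$ is a function of his past actions, so Nature can compute it. Let $u_{t,f}$ be the mean of $w$ under this mixed action, conditionally on the facet being $f$. If $f$ has probability zero, take any point of $f$. Since $u_{t,f}\in f$, we have $\|u_{t,f}\|\ge1-\delta$.

Nature draws the vectors $N_t$ privately. She runs the auxiliary process with $u_t=u_{t,f_t}$, where $f_t$ is the facet played at stage $t$. Before that stage she can compute, for each $f$, the value $g$ that $G_t(Z_{t-1})$ would take if $f_t=f$. Writing $u=u_{t,f}$, she draws $A_f\in\mathcal A$ with mean
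$$
(1-\delta)^2\ \frac{gu^{\mathsf T}-ug^{\mathsf T}}{\|u\|^2}.
$$
This is possible because $g\perp u$, so the matrix has norm $(1-\delta)^2\|g\|/\|u\|\le1-\delta$. The matrix maps $u$ to $(1-\delta)^2g$. Consequently the vectors
$$r_t-(1-\delta)^2G_t(Z_{t-1})$$
are martingale differences of norm at most $2$. By the Hoeffding–Azuma inequality, their sum up to stage $n$ has norm above $n^{2/3}$ with probability at most $2d\exp(-n^{1/3}/(8d))$.

In the dark, the whole sequence of the player's actions is independent of $(N_t)$. We may therefore condition on it and apply Lemma 2 with $\lambda''$. This gives $\kappa>1$ such that, for all $n$ beyond a threshold independent of $\sigma$,
$$
\mathbb P\bigl\{\sqrt{\ell_n}\,\|\bar r_n\|\le\lambda'\bigr\}\le2(\log n)^{-\kappa}.
\tag{16}
$$

*One strategy against all.* Take $\alpha\in(1/\kappa,1)$ and $n_k=\lceil\exp(k^\alpha)\rceil$. Call $k$ a *visit* if $\sqrt{\ell_{n_k}}\,\|\bar r_{n_k}\|\le\lambda'$. Since $\sum_k k^{-\alpha\kappa}<\infty$, inequality (16) yields a constant $\Gamma$ such that every $\sigma$ has a reply under which the expected number of visits is at most $\Gamma$.

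For each $K$, consider the finite zero-sum game whose payoff is the number of visits $k\le K$. By the minimax theorem and Kuhn's theorem, Nature has a behavioral strategy $\tau_K$ that keeps the expectation of this number at most $\Gamma$ against every $\sigma$.

There are countably many finite histories, so a subsequence of $(\tau_K)$ converges at every history to a strategy $\tau$. The probability of each finite history converges along this subsequence. Thus, under $\tau$ and against every $\sigma$, the expected number of visits up to any fixed index is at most $\Gamma$. The total number of visits is therefore almost surely finite.

Finally, for $n_k\le n\le n_{k+1}$ we have $\ell_n\sim\ell_{n_k}$ and
$$
\|\bar r_n-\bar r_{n_k}\|\le2\,(n_{k+1}/n_k-1)=O(k^{\alpha-1})=o\bigl(\ell_n^{-1/2}\bigr).
$$
Hence $\liminf\sqrt{\ell_n}\,\|\bar r_n\|\ge\lambda'>\lambda$ almost surely. ∎

**Remark 3.** The rate is also optimal for orthants. Replace $r$ in Theorem 4 by $(r,-r)/\sqrt2\in\mathbb R^{2d}$. The negative orthant satisfies the primal condition, and the new average payoff is at distance $\|\bar r_n\|/\sqrt2$ from it. For orthants, the constant of Theorem 3 is thus sharp up to a factor that tends to $2$ as the dimension grows.

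**Remark 4.** The bounds (1) give $c_d=\sqrt{2d}+O(d^{-1/2})$, but we do not know the exact value of $c_d$ for any $d\ge2$. For nonconvex sets that are neither approachable nor excludable even with full monitoring, Corollary 1 gives recurrence without a rate.

## Appendix

### Standard tools from measure theory and probability

**Lemma 3.** *Let $(\mathcal G_n)$ be a filtration and let $F_n\in\mathcal G_n$ for all $n$.*

*(a) Let $X$ be a metric space. If a closed subset of $X\times\mathbb R^k$ has nonempty sections, all contained in one compact set, then the lexicographic minimum of the section is a Borel function on $X$.*

*(b) If $\sum_n\mathbb P(F_n\mid\mathcal G_{n-1})=\infty$ almost surely, then almost surely infinitely many $F_n$ occur.*

*(c) Let $F'_n\in\sigma(\bigcup_k\mathcal G_k)$ and $c>0$ satisfy $\mathbb P(F'_n\mid\mathcal G_n)\ge c$ on $F_n$. Almost surely, if infinitely many $F_n$ occur, then so do infinitely many $F_n\cap F'_n$.*

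*(d) Let $\varphi(x)=\cos(\pi x/(2b))\,\mathbf 1\{|x|<b\}$, and let $\zeta$ be a centered real Gaussian variable with variance $t\ge0$. Then for all $x\in\mathbb R$,*
$$\mathbb E\,\varphi(x+\zeta)\ge\exp\bigl(-\pi^2t/(8b^2)\bigr)\,\varphi(x).$$

*Proof.* Part (a) follows by applying the measurable maximum theorem to one coordinate after another. Part (b) is Lévy's conditional Borel–Cantelli lemma.

For (c), fix $N$ and let $U=\bigcup_{n\ge N}(F_n\cap F'_n)$. By Lévy's zero–one law, $\mathbb P(U\mid\mathcal G_n)\to\mathbf 1_U$ almost surely. This conditional probability is at least $c$ whenever $n\ge N$ and $F_n$ occurs. So $U$ occurs almost surely on the event that infinitely many $F_n$ occur. This holds for every $N$.

For (d), we may assume $|x|<b$. Let $(B_s)$ be a Brownian motion started at $x$, and let $T$ be its exit time from $(-b,b)$. The process $\exp(\pi^2s/(8b^2))\cos(\pi B_s/(2b))$ is a martingale. Stopping it at $\min\{t,T\}$ gives
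$$
\mathbb E\bigl[\varphi(B_t)\,\mathbf 1\{T>t\}\bigr]=\exp\bigl(-\pi^2t/(8b^2)\bigr)\,\varphi(x).
$$
The claim follows because $\varphi\ge0$. ∎
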